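\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\renewcommand{\phi}{\varphi}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inp}[2]{\mathsf{input}_{#1}^{#2}}
\newcommand{\dec}[2]{\mathsf{decide}_{#1}^{#2}}

\begin{document}
\title{A parity analysis of the equality negation task for two processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof that two processes cannot deterministically solve the \emph{equality negation} task in the layered message-passing model, whatever the number of layers. The task has inputs in $\{0,1,2\}$, and asks for two output bits that differ exactly when the inputs coincide. Its unsolvability is due to Lo and Hadzilacos, and was reproved in dynamic epistemic logic (DEL) by Goubault, Lazi\'c, Ledent and Rajsbaum. These proofs rest on the impossibility of consensus or on the shape of the protocol complex. Ours needs neither. By grouping executions in pairs, we show that on four fixed input configurations every protocol makes an odd number of errors. We also recover the two conclusions of the DEL analysis: no positive epistemic formula about inputs witnesses the unsolvability, while a formula that mentions decisions does.
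\end{abstract}

\section{Introduction}

\subsubsection{Background.}
A \emph{task} prescribes which outputs a group of processes may produce from which inputs. Each process initially sees only its own input, so the solvability of a task depends on the available communication. In the \emph{layered message-passing model}, two processes exchange their states in synchronous rounds, called layers, and one of the two messages of each layer may be lost. This model is known to solve the same tasks as wait-free read/write memory~\cite{HKR}.

In \emph{equality negation}, processes $B$ and $W$ receive inputs from $\{0,1,2\}$ and output one bit each. They must disagree when their inputs are equal, and agree otherwise. Lo and Hadzilacos~\cite{LH} introduced the task in their study of the consensus hierarchy, and showed that it has no wait-free read/write solution. Goubault, Lazi\'c, Ledent and Rajsbaum~\cite{GLLR} analyzed it in the DEL framework of~\cite{GLR}. Their analysis culminates in the theorem that no number~$N$ of layers suffices~\cite[Theorem~2]{GLLR}. This is the theorem that we prove here.

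\subsubsection{Motivation.}
The earlier proofs known to us all build on a general result about the model. The proof of~\cite{LH} turns a solution into a consensus algorithm, and then invokes the impossibility of consensus~\cite{LA}. The DEL proof of~\cite{GLLR} uses the theorem that the protocol complex subdivides the input complex, and propagates decisions along four subdivided edges. The shortest proof that we know, in~\cite[Appendix~A.3]{GLLR}, starts from the same subdivision theorem and makes two connectivity arguments, one for unequal inputs and one for equal inputs. The generalizations to more processes~\cite{DISC} and to epistemic covering tasks~\cite{JLAMP} are also topological.

The specification of the task, however, is one linear equation modulo~$2$ per execution. This suggests refuting it by adding up equations.

\subsubsection{Contributions.}
One sum is enough, and the whole argument is as follows.
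\begin{quote}
Give $B$ an input in $\{0,1\}$ and $W$ an input in $\{0,2\}$. In the last layer in which $B$ hears from $W$, switch whether $B$'s own message is delivered; if there is no such layer, switch the input of $W$. This pairs each execution with another that looks the same to $B$. So $B$ outputs~$1$ in an even number of executions, and likewise for $W$. Hence they disagree in an even number of executions. But they must disagree in exactly the $3^N$ executions with inputs $(0,0)$.
\end{quote}
The proof only compares executions that differ in one message or in one input. It involves no chain of executions, no subdivision or connectivity, and no reduction to another task.

Both of its ingredients have precedents. Pairing indistinguishable executions in order to count them is the method of Attiya and Casta\~neda~\cite{AC} and of Attiya and Paz~\cite{AP}, used for set agreement and, in~\cite{AP}, for renaming. It descends from the counting proof of Sperner's lemma, and counting lemmas of that kind are applied to subdivided complexes in~\cite{DISC}. For $N=0$, our sum is the familiar proof that the CHSH game~\cite{CHSH,CHTW} has no perfect classical strategy. What we add, and have not seen elsewhere, is their combination. Equality negation contains the CHSH game, and on those four input configurations \emph{all} executions pair up, including those in which a process hears nothing. The CHSH sum then works for every $N$ at once.

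The logical conclusions of~\cite{GLLR} also have short direct proofs, which we include. These use ideas from~\cite{GLLR} and from Hoshino~\cite{Hoshino}, and we claim no new idea for them.

\subsubsection{Organization.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:parity} proves the theorem. Sections~\ref{sec:limits} and~\ref{sec:extended} treat the logical statements, on which the theorem does not depend.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Simplicial models for two agents}

The following notions from~\cite{GLR} serve only to state the results in the language of~\cite{GLLR}. For two agents, a \emph{simplicial model} is a graph whose edges, the \emph{worlds}, each join a vertex of color $B$ to a vertex of color $W$. Every vertex lies in some world, and is labeled with atomic propositions about its agent. A \emph{morphism} is a map on vertices that preserves edges, colors and labels.

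\emph{Positive formulas} are built from atoms and negated atoms using $\land$, $\lor$, $K_B$ and $K_W$. An atom holds in a world if it labels one of its two vertices. The formula $K_a\psi$ holds in a world $X$ if $\psi$ holds in every world with the same $a$-colored vertex as~$X$.

\subsection{The layered message-passing model}
\label{sec:model}

An \emph{$N$-layer execution} is a triple $e=(\alpha,i,j)$, where $i,j\in\{0,1,2\}$ are the inputs of $B$ and $W$, and $\alpha$ is a word in $\{\bot,B,W\}^N$. Each letter names the process whose message is lost in that layer, with $\bot$ for no loss. The initial \emph{view} of a process is its input. If $B$ and $W$ have views $u$ and $v$, one more layer changes them as follows, where $\Box$ marks a missing message.
\[
\begin{array}{l|ccc}
\text{letter} & \bot & B & W\\ \hline
\text{new view of } B\;\; & \;(u,v)\; & \;(u,v)\; & \;(u,\Box)\;\\
\text{new view of } W\;\; & (u,v) & (\Box,v) & (u,v)
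\end{array}
\]
Write $e\sim_a e'$ when process $a$ has the same final view in $e$ and $e'$; in particular, it then has the same input in both. With $\varepsilon$ the empty word, the initial views and the row for $B$ give three rules:
\begin{gather}
(\varepsilon,i,j)\sim_B(\varepsilon,i,j'), \label{r:input}\\
(\alpha\bot,i,j)\sim_B(\alpha B,i,j), \label{r:own}\\
(\alpha,i,j)\sim_B(\alpha',i',j')\ \Longrightarrow\ (\alpha W,i,j)\sim_B(\alpha' W,i',j'). \label{r:silent}
\end{gather}
In words, $B$ does not start out knowing the other input, does not see whether its latest message arrived, and cannot separate two executions by hearing nothing in both. The symmetric rules hold for $W$.

The action model of~\cite[Section~2.2]{GLLR} defines $\sim_B$ by recursion instead of by views. Rules (\ref{r:input})--(\ref{r:silent}) are instances of its three defining clauses, so our proofs apply to either presentation.

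An \emph{$N$-layer protocol} assigns a decision $d_a(e)\in\{0,1\}$ to each process $a$ in each $N$-layer execution $e$. The only constraint is that $e\sim_a e'$ implies $d_a(e)=d_a(e')$.

\subsection{Task solvability}
\label{sec:solv}

Let $[i=j]$ be $1$ if $i=j$ and $0$ otherwise. On inputs $i,j$, equality negation allows the decisions $d_B,d_W$ exactly when
\begin{equation}\label{eq:spec}
d_B+d_W+[i=j]\ \text{ is even.}
\end{equation}
A protocol \emph{errs} in an execution if its decisions there violate~(\ref{eq:spec}).

\begin{definition}
Equality negation is \emph{solvable in $N$ layers} if some $N$-layer protocol errs in no execution.
\end{definition}

In~\cite{GLLR} the same condition is phrased with two simplicial models. The \emph{protocol model} $\cP_N$ has an $a$-colored vertex for each $\sim_a$-class of $N$-layer executions, and each execution gives a world joining its two classes. The \emph{output model} $\cO$ has as worlds the pairs $\{(B,i,d_B),(W,j,d_W)\}$ that satisfy~(\ref{eq:spec}). In both, a vertex of color $a$ with input $x$ has the single label $\inp{a}{x}$. Solvability there means that an input-preserving morphism $\cP_N\to\cO$ exists. A vertex map that preserves colors and inputs just chooses one bit for each class, so it is the same thing as a protocol. It preserves edges exactly when that protocol never errs.

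\section{Equality negation for two processes}
\label{sec:main}

\subsection{Parity analysis of the task}
\label{sec:parity}

\begin{theorem}\label{thm:main}
For every $N\ge 0$, equality negation for two processes is not solvable in $N$ layers. More precisely, every $N$-layer protocol errs in an odd number of the executions in
\[
S=\{\bot,B,W\}^N\times\{0,1\}\times\{0,2\}.
\]
\end{theorem}

\begin{proof}
A word other than $W^N$ is uniquely of the form $\beta\bot W^k$ or $\beta BW^k$ with $k\ge0$. So $S$ is partitioned into pairs of the two forms
\[
\{(W^N,i,0),\ (W^N,i,2)\}
\qquad\text{and}\qquad
\{(\beta\bot W^k,i,j),\ (\beta BW^k,i,j)\}.
\]
The two members of a pair are related by $\sim_B$: apply (\ref{r:input}) or (\ref{r:own}) respectively, and then (\ref{r:silent}) for each trailing $W$. Hence $\sum_{e\in S}d_B(e)$ is even. In the same way, the pairs
\[
\{(B^N,0,j),\ (B^N,1,j)\}
\qquad\text{and}\qquad
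\{(\beta\bot B^k,i,j),\ (\beta WB^k,i,j)\}
\]
show that $\sum_{e\in S}d_W(e)$ is even. The executions of $S$ with $i=j$ are the $3^N$ executions $(\alpha,0,0)$. Therefore
\[
\sum_{e=(\alpha,i,j)\in S}\bigl(d_B(e)+d_W(e)+[i=j]\bigr)\ \equiv\ 0+0+3^N\ \equiv\ 1 \pmod 2 .
\]
So an odd number of the terms are odd, and by~(\ref{eq:spec}) these are the executions in which the protocol errs.
\qed
\end{proof}

\noindent\textit{Remark.}
The number of errors in $S$ can be exactly one. Let $B$ always decide~$0$. Let $W$ decide $[i=j]$ if it has received a message, and so knows $i$, and $0$ otherwise. The only error in $S$ is $(B^N,0,0)$.

\subsection{Limits of formulas about inputs}
\label{sec:limits}

The method of~\cite{GLR} proves unsolvability by exhibiting a positive formula that holds throughout the output model and fails somewhere in the protocol model. Every pair of inputs occurs in $\cO$, so the next statement, which is~\cite[Lemma~4]{GLLR}, excludes such a formula for equality negation.

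\begin{proposition}
Let $X$ be a world of $\cP_N$ and $Y$ a world of $\cO$ with the same inputs. Every positive formula over the atoms $\inp{a}{x}$ that holds in $Y$ holds in~$X$.
\end{proposition}

\begin{proof}
We use induction on the formula, for all such $X$ and $Y$ at once. The two worlds satisfy the same atoms, and the cases of $\land$ and $\lor$ are immediate. Suppose that $K_a\psi$ holds in $Y$, and let $X'$ have the same $a$-colored vertex as $X$. Take the inputs of $X'$, keep the decision that $a$ has in $Y$, and solve~(\ref{eq:spec}) for the other decision. This gives a world $Y'$ of $\cO$. Since $a$ has the same input in $X'$, $X$ and $Y$, the worlds $Y'$ and $Y$ share their $a$-colored vertex. Thus $\psi$ holds in $Y'$, and by induction in $X'$. So $K_a\psi$ holds in $X$.
\qed
\end{proof}

The choice of $Y'$ comes from~\cite[Lemma~3]{GLLR}, where it yields a bisimulation with the input model. Comparing $\cP_N$ with $\cO$ directly, as in Hoshino's simulation method~\cite[Section~3.2]{Hoshino}, makes the bisimulation and the knowledge gain lemma unnecessary.

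\subsection{Formulas about decisions}
\label{sec:extended}

The extended language of~\cite{GLLR} has further atoms $\dec{a}{d}$. In $\cO$, this atom labels the vertices $(a,x,d)$. An \emph{extension} of $\cP_N$ gives one such label to each vertex, and thus amounts to a protocol. The specification of the task becomes the positive formula
\[
\phi\;=\;\bigwedge_{i,j}\Bigl(\neg\inp{B}{i}\ \lor\ \neg\inp{W}{j}\ \lor
\bigvee_{\substack{b,w\in\{0,1\}\\ b+w+[i=j]\text{ even}}}
\bigl(\dec{B}{b}\land\dec{W}{w}\bigr)\Bigr).
\]

\begin{corollary}
The formula $\phi$ holds in every world of the extended output model. For every $N\ge0$, it fails in some world of every extension of $\cP_N$.
\end{corollary}

\begin{proof}
In these models, $\phi$ holds in a world exactly when its inputs and decisions satisfy~(\ref{eq:spec}). The first claim is thus the definition of $\cO$, and the second follows from Theorem~\ref{thm:main}.
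\qed
\end{proof}

\section{Conclusion}

The unsolvability of two-process equality negation follows from one count, which uses only the rules that define the model. Equation~(\ref{eq:spec}) accounts for both sides of the analysis in~\cite{GLLR}. Any single instance of it can be solved for either decision, so positive formulas about inputs detect no obstruction. The $4\cdot3^N$ instances indexed by $S$ add up to a contradiction, so no protocol exists.

\end{document}
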